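# A Short Proof for the Long-Term Price of Fairness in Algorithmic Selections

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeated selection decisions, such as loan approvals, change the scores on which later decisions rely. The main long-term theorem of Jabbari and Wang asserts that a simple investment policy narrows the gap between two groups at a low *Price of Fairness* (PoF). We replace its analysis by one geometric series and one application of Markov's inequality. The argument locates the long-run gap from both sides, and it shows that the theorem is false as printed. We prove both of its conclusions under a condition that the original proof uses implicitly, and we give counterexamples when that condition is dropped. Under the same condition, the PoF is exactly zero once the horizon is long enough.

## 1 Introduction

A lender who approves an applicant also changes that applicant's future credit score. Liu et al. [5] modeled this feedback and found that static fairness constraints can hurt the group they are meant to protect.

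Jabbari and Wang [4] run this model for many rounds and call a policy fair if the final group means are close. Their main long-term result [4, Theorem 4] concerns a policy that keeps selecting every promising individual until that individual fails. It asserts that the gap between the groups shrinks, and that the limiting PoF is at most of the order of the failure probability. The proof applies Markov's inequality in every round and takes a union bound over rounds. It then controls the surviving scores with Bernstein's inequality and a second union bound, and finally accounts for a burn-in period.

**Our Results and Contributions.** We give a self-contained proof that needs only the expectation of one random variable, the fraction of individuals who ever fail.

We do not prove the printed statement verbatim, because both of its conclusions are false (Proposition 1). The original proof omits a term that arises when the groups have different shares of selectable individuals. Theorem 1 keeps this term. Under the original assumptions alone, it determines the long-run gap up to a small error and gives the utility guarantee. It yields both printed conclusions on every instance where the faulty step is valid (Remark 1).

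Two further results are not needed for these bounds. Theorem 2 improves the PoF to exactly zero and shows that our condition on the fairness tolerance is nearly necessary. Theorem 3 gives a short proof of the companion multi-opportunity result [4, Theorem 5].

## 2 Related Work

**Fairness in Stylized Dynamic Settings.** The closest work is [4], and we know of no other proof of its theorem. The model, assumptions and policies below come from there. So do two ideas that we keep: setting aside the individuals who fail, whose number decays geometrically, and comparing with the utility earned at the top score. Zhang and Hosoi [7, Proposition 3.5] show in a related lending model that the population eventually splits into those at the top score and those stranded below the threshold. The ceilings used here describe the same split.

**Fairness and Utility.** The price of fairness was studied for resource allocation by Bertsimas et al. [2]. Valdrighi et al. [6] give conditions under which a fairer policy also benefits the decision-maker once the population has responded to it.

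**Optimal Stopping.** Theorem 2(a) uses the principle that postponing a trial gains nothing. This idea is classical for one-armed bandits [3, 1]. We prove the case that we need.

## 3 Multi-step Setting

### 3.1 Model and Notation

Scores are integers in $[0,M]$, where $M$ is the $x_{\max}$ of [4]. There are two finite groups $A$ and $B$ with positive weights $w_A+w_B=1$. Each member of group $g$ has weight $w_g/|g|$.

In each of $T$ rounds, a policy selects some individuals. Given the history, a selected individual with score $x$ succeeds with probability $p(x)$. A success earns utility $U^+>0$ and adds $C^+>0$ to the score. A failure earns $U^-<0$ and adds $C^-<0$. Scores are clipped to $[0,M]$. An unselected individual earns nothing and keeps their score.

The model of [4] also permits two degenerate cases, which we exclude. If $C^+=0$, Assumption 6 below forces $p\equiv1$ and no score ever moves. If $U^+=0$, the PoF is undefined.

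Call a score *eligible* if $p(x)C^++(1-p(x))C^-\ge0$, and *frozen* otherwise. In [4] these are the categories $C_1\cup C_3$ and $C_4$. Let $\rho$, the $p_{\mathrm{fail}}$ of [4], be the largest failure probability at an eligible score. For the initial population of group $g$, let

- $q_g$ be the fraction of members who are eligible;
- $s_g$ be the sum of the eligible scores, divided by $|g|$;
- $\gamma_g$ be the sum of the frozen scores, divided by $|g|$.

The initial means are $\mu_g=s_g+\gamma_g$, and the initial gap is $\delta=\mu_A-\mu_B\ge0$. Put $q=w_Aq_A+w_Bq_B$ and $K=\lceil M/C^+\rceil$.

| Assumption | Statement |
|---|---|
| 1 | $p$ is monotonically increasing. |
| 2 | $U^+/U^-\ge C^+/C^-$, so frozen scores are unprofitable. |
| 3 | Policies are *rational*: they never select a frozen score. |
| 4 | $s_A-s_B>\beta$, where $\beta>0$. |
| 5 | $\rho\le\beta/(NM)$ for a large constant $N$. We take any $N\ge2400$. |
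| 6 | $1-p(\min\{x+C^+,M\})\le(1-p(x))/3$ for all $x$, and $p(M)=1$. |

*Table 1: The assumptions of [4], in their original numbering.*

Let $\mu_g(T)$ be the mean score of $g$ after round $T$, and let $V_T$ be the total weighted utility. The final gap $\delta'(T)$ is defined in [4] from expected means, as $|\mathbb E\mu_A(T)-\mathbb E\mu_B(T)|$. The probability statement of the theorem refers instead to the realized gap $|\mu_A(T)-\mu_B(T)|$. Theorem 1 covers both readings.

A policy is *$\alpha$-fair* if $\delta'(T)\le\alpha$. For a given instance,
$$\mathrm{PoF}_T=1-\frac{\text{Fair-OPT}_T}{\mathrm{OPT}_T}.$$
Here $\mathrm{OPT}_T$ is the largest $\mathbb EV_T$ over rational policies. The numerator is the same optimum over rational policies that are $\alpha$-fair for expected means and have $\mathbb EV_T\ge0$. We set it to $0$ if there is no such policy. Since frozen individuals are never selected, every rational policy satisfies
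$$V_T\le qTU^+\quad\text{on every realization.}\tag{1}$$

**Definition 1.** The *ceiling* of an individual is $M$ if their initial score is eligible, and is their initial score otherwise. The mean ceiling of group $g$ is $L_g=q_gM+\gamma_g$. The *ceiling gap* is
$$\delta^*=|L_A-L_B|=|(q_A-q_B)M+\gamma_A-\gamma_B|.$$

**Technical Overview.** An individual who is selected repeatedly and never fails follows a deterministic path to the ceiling, so there is no fluctuation to control. Along that path the failure probabilities sum to at most $3\rho/2$. The error in the gap and the loss in utility are both bounded linearly by the fraction who ever fail. It is therefore enough to bound that fraction once.

### 3.2 Price of Fairness

**Single-opportunity Setting.** Call a rational policy *investing* if it selects each initially eligible individual in every round up to and including their first failure. Let $Z_g$ be the fraction of the initially eligible members of $g$ who ever fail, with $Z_g=0$ if there are no such members. Put $Z=\max\{Z_A,Z_B\}$. All proofs are in Appendix A.

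**Lemma 1.** *Under Assumption 6, every investing policy has $\mathbb EZ\le3\rho$. On every realization and for every $T\ge K$,*
$$\big|\mu_A(T)-\mu_B(T)-(L_A-L_B)\big|\le MZ.\tag{2}$$

The policy of [4] is the investing policy that gives no second chances.

> **The investment policy.** In each round, select the initially eligible individuals who have not yet failed.

Under Assumptions 1–6, Theorem 4 of [4] asserts two conclusions.

- **(G)** With probability at least $99/100$, for large $T$, this policy has $\delta'(T)<\delta-\beta/2$.
- **(P)** If $\alpha\ge\max\{\gamma_A,\gamma_B\}+\beta$, then $\mathrm{PoF}_T$ is $O(\rho)$ in the limit $T\to\infty$.

Our main theorem is the corrected form of this assertion.

**Theorem 1.** *Suppose Assumptions 1–6 hold, and put $\eta=300\rho M\le\beta/8$. Under the investment policy, the bounds*
$$|\delta'(T)-\delta^*|\le\eta,\qquad 1-\frac{V_T}{qTU^+}\le300\rho\Big(1+\frac{|U^-|}{TU^+}\Big)\qquad\text{for all }T\ge K\tag{3}$$
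*hold for the expected means and utility. With probability at least $99/100$, they also hold for the realized ones. Consequently:*

*(a) (G) holds if $\delta^*<\delta-\beta/2-\eta$, and it fails if $\delta^*\ge\delta-\beta/2+\eta$.*

*(b) If $\alpha\ge\delta^*+\eta$, the policy is $\alpha$-fair for $T\ge K$, and $\limsup_{T}\mathrm{PoF}_T\le300\rho$.*

*(c) (P) holds whenever $q_A=q_B$. Both (G) and (P) hold whenever*
$$\delta^*\le\gamma_A-\gamma_B+\beta/4.\tag{H}$$

Condition (H) holds, for example, if nobody starts frozen. More generally, it holds if $q_A=q_B$ and $\gamma_A\ge\gamma_B$.

**Remark 1.** The proof in [4, Appendix B.4.2] derives both conclusions from the inequality
$$\delta'(T)\le\gamma_A-\gamma_B+MF,$$
where $F\le Z$ is the fraction of the population that ever fails. This step drops the term $(q_A-q_B)M$ and an absolute value. Suppose it holds with probability above $1/100$ for some $T\ge K$. Since $\Pr(Z>300\rho)\le1/100$, it then holds on some realization with $Z\le300\rho$. There, (2) gives $\delta^*\le\gamma_A-\gamma_B+2\eta$, which implies (H). So Theorem 1(c) covers every instance on which this step is valid.

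Some added hypothesis is unavoidable.

**Proposition 1.** *For every $M\ge10$ and every sufficiently small $\rho>0$, there is an instance satisfying Assumptions 1–6 with the following properties.*

1. *The initial gap is $\delta=1$. The investment policy gives $\delta'(T)>M-2$ for all $T\ge K$, both for expected means and with probability at least $99/100$.*
2. *For $\alpha=\max\{\gamma_A,\gamma_B\}+\beta$, fair policies exist, yet $\liminf_T\mathrm{PoF}_T\ge1-5/M$.*

*Moreover, (G) can fail when $q_A=q_B$.*

The next result shows that $\delta^*$ is the right threshold for $\alpha$, up to an error of $O(\rho M)$ for fixed group weights. Part (a) also shows that the limit in Theorem 1(b) exists and equals zero.

**Theorem 2.** *Suppose Assumptions 1–6 hold.*

*(a) If $\alpha\ge\delta^*+3\rho M$, then $\mathrm{PoF}_T=0$ for all $T\ge K+3\rho|U^-|/U^+$.*

*(b) If $\alpha<\delta^*$, let $h$ be the group with the larger mean ceiling, and put $\theta=w_h(\delta^*-\alpha)/(qM)$. Then $\liminf_T\mathrm{PoF}_T\ge\min\{1,\theta\}-3\rho$.*

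**Multi-opportunity Setting.** Here a selected individual receives $m$ independent trials per round. The score change $\Delta$ and the utility are averaged over these trials. Since averages can be fractional, scores range over $[0,M]$.

Assumption 7 of [4] requires $\mathbb E\Delta$ to be a positive integer at every score. No score is then frozen, so the obstruction of Proposition 1 does not arise. The policy of [4] for this setting becomes the following.

> **The multi-opportunity investment policy.** In each round, select everyone.

**Theorem 3.** *Suppose $p$ is monotonically increasing and $\mathbb E\Delta\ge1$ at every score, before clipping. Put $R=C^+-C^-$ and $\kappa=2MR^2/m$. For $T\ge2M$, this policy satisfies*
$$\mathbb E|\mu_A(T)-\mu_B(T)|\le2M\kappa,\qquad \mathrm{OPT}_T-\mathbb EV_T\le(U^+-U^-)(\kappa T+2M).$$
*If $m\ge5R\log T$, the realized gap is zero with probability tending to $1$ as $T\to\infty$. If also the top score has positive expected utility, then $\mathrm{PoF}_T\to0$ for every $\alpha>0$.*

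This gives Theorem 5 of [4], with "PoF $=0$" read as a limit, as it is in the proof given there. At $\alpha=0$, the policy is fair in the realized sense with probability tending to $1$.

## 4 Discussion and Future Work

Investment removes score differences among eligible individuals. It also turns a difference in eligible shares into a term $(q_A-q_B)M$ in the final gap. Whether the groups move closer therefore depends on who can be selected at the start.

Our bounds leave a window of width $O(\rho M)$ around each threshold undecided. It would be interesting to determine the limiting PoF inside that window, and to study policies that may occasionally select frozen individuals.

## References

[1] D. A. Berry and B. Fristedt. Bernoulli one-armed bandits—arbitrary discount sequences. *Annals of Statistics* 7(5):1086–1105, 1979.

[2] D. Bertsimas, V. F. Farias, and N. Trichakis. The price of fairness. *Operations Research* 59(1):17–31, 2011.

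[3] R. N. Bradt, S. M. Johnson, and S. Karlin. On sequential designs for maximizing the sum of $n$ observations. *Annals of Mathematical Statistics* 27(4):1060–1074, 1956.

[4] S. Jabbari and C. Wang. Price of fairness in short-term and long-term algorithmic selections. arXiv:2605.06227, 2026.

[5] L. T. Liu, S. Dean, E. Rolf, M. Simchowitz, and M. Hardt. Delayed impact of fair machine learning. *ICML*, 2018.

[6] G. Valdrighi, I. Valera, and M. M. Raimundo. The delayed societal cost of unfairness. arXiv:2611.26030, 2026.

[7] A. S. Zhang and A. E. Hosoi. Structural interventions and the dynamics of inequality. *FAccT*, 2024. arXiv:2406.01323.

## A Omitted Details from Section 3

Sections A.1 and A.2 contain the whole proof of the main theorem.

### A.1 Proof of Lemma 1

Consider an individual who starts at an eligible score. After $j$ successes in a row, they are still eligible, and by Assumption 6 their failure probability is at most $\rho3^{-j}$. Summing over the position of the first failure gives
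$$\Pr(\text{the individual ever fails})\le\sum_{j\ge0}\rho3^{-j}=\tfrac32\rho.\tag{4}$$
Hence $\mathbb EZ\le\mathbb EZ_A+\mathbb EZ_B\le3\rho$.

Let $T\ge K$. Initially frozen individuals never move, and eligible individuals who never fail have reached $M$. All of these are at their ceilings. Everyone else is below their ceiling by an amount in $[0,M]$. So $L_g-\mu_g(T)\in[0,MZ]$ for both groups, and subtracting gives (2). ∎

### A.2 Proof of Theorem 1

An initially eligible individual who never fails earns $TU^+$. One who fails does so only once, and so earns at least $U^-$. Those who fail have total weight at most $qZ$, so
$$V_T\ge qTU^+-qZ\,(TU^++|U^-|).\tag{5}$$
Note that $q>0$ by Assumption 4.

Taking expectations in (2) and (5) gives (3) for the expected quantities, even with $3$ in place of $300$. By Markov's inequality, $Z\le300\rho$ with probability at least $99/100$. On that event, (2) and (5) give (3) for the realized quantities.

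Part (a) follows from the first bound in (3). Part (b) follows from both bounds together with (1).

For (c), if $q_A=q_B$, then $\delta^*=|\gamma_A-\gamma_B|\le\max\{\gamma_A,\gamma_B\}$, so (b) gives (P). Now assume (H). Assumption 4 says that $\gamma_A-\gamma_B<\delta-\beta$, so
$$\delta^*+\eta\le\gamma_A-\gamma_B+\beta/2<\delta-\beta/2.$$
Thus (a) gives (G). The middle expression is at most $\max\{\gamma_A,\gamma_B\}+\beta$, so (b) gives (P). ∎

### A.3 Proof of Theorem 2

Assumption 4 gives $\beta<M$, so $3\rho/2\le1/2$ by Assumption 5.

**Part (a).** We show that some unconstrained optimal policy is investing. By Lemma 1, its expected means differ by at most $\delta^*+3\rho M\le\alpha$. It is therefore fair, and $\mathrm{PoF}_T=0$.

Without the fairness constraint, each individual can be optimized separately. Let $v_n(x)$ be the optimal expected utility from score $x$ with $n$ rounds left. It is zero if $n=0$ or $x$ is frozen. Otherwise,
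$$v_n(x)=\max\{v_{n-1}(x),Q_n(x)\},\qquad Q_n(x)=\mathbb E[u+v_{n-1}(x')],$$
where $u$ and $x'$ are the utility and the score produced by one selection at $x$.

Since $v_n$ is nondecreasing in $n$, so is $Q_n$. Unrolling the recursion gives $v_n(x)=\max\{0,Q_n(x)\}$ for eligible $x$. It is therefore optimal to select exactly when $v_n(x)>0$.

For eligible $x$, selecting until the first failure and using (4) shows that
$$v_n(x)\ge\tfrac12nU^+-\tfrac32\rho|U^-|.$$
In the first $K$ rounds we have $n\ge T-K+1>3\rho|U^-|/U^+$, so this bound is positive. In later rounds, an eligible individual who has not failed is at $M$, where $v_n(M)=nU^+>0$. This optimal policy is thus investing.

**Part (b).** If no fair rational policy has nonnegative expected utility, then $\mathrm{PoF}_T=1$. Otherwise fix any such policy.

The mean of the group other than $h$ never exceeds its mean ceiling, $L_h-\delta^*$. Fairness therefore gives $\mathbb E\mu_h(T)\le L_h-(\delta^*-\alpha)$. Each individual falls short of their ceiling by at most $M$. So, in expectation, at least a fraction $(\delta^*-\alpha)/M$ of group $h$ starts eligible and ends below $M$. The expected total weight ending at $M$ is thus at most $q(1-\theta)$.

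Split the selections of one individual into consecutive blocks of $K$. A block starts at an eligible score, and waiting does not change scores. By the calculation in (4), given the past, a block contains a failure with probability at most $1/2$. A complete block without a failure ends at $M$, which is absorbing. The expected number of selections made below $M$ is therefore at most $K\sum_{j\ge0}2^{-j}=2K$.

Only individuals who end at $M$ are ever selected at $M$. Hence
$$\text{Fair-OPT}_T\le qU^+\big(2K+(1-\theta)T\big).$$
By (5) and Lemma 1, $\mathrm{OPT}_T\ge(1-3\rho)qTU^+-3\rho q|U^-|$. By (1),
$$\mathrm{PoF}_T\ge\frac{\mathrm{OPT}_T-\text{Fair-OPT}_T}{qTU^+}\ge\theta-3\rho-\frac{2K+3\rho|U^-|/U^+}{T}.$$
Letting $T\to\infty$ proves the claim. ∎

### A.4 Proof of Proposition 1

Take $C^+=1$, $C^-=-3$, $U^+=1$ and $U^-=-4$. Fix any $\beta\in(0,2)$ and any $0<\rho\le\beta/(NM)$. Define
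$$p(0)=0,\qquad p(1)=\tfrac23,\qquad p(x)=1-\rho3^{2-x}\ \ (2\le x<M),\qquad p(M)=1.$$
Then $p$ is strictly increasing, and Assumptions 2 and 6 hold. A score is eligible exactly when $p(x)\ge3/4$, that is, when $x\ge2$. The largest failure probability at an eligible score is $\rho$, so Assumption 5 holds.

Start all of $A$ at score $2$ and all of $B$ at score $1$. Then $s_A-s_B=2>\beta$, so Assumption 4 holds. We have
$$\delta=1,\qquad\gamma_A=0,\qquad\gamma_B=1,\qquad q=w_A,\qquad\delta^*=M-1.$$
By (3), $\delta'(T)\ge M-1-\eta>M-2$. This proves the first property and refutes (G).

For $\alpha=1+\beta<3$, selecting nobody is fair. Theorem 2(b) applies with $h=A$ and $\theta=(M-1-\alpha)/M>1-4/M$. Since $3\rho\le1/M$, we get $\liminf_T\mathrm{PoF}_T\ge1-5/M$. As $\rho$ can be arbitrarily small, this refutes (P).

For the last assertion, use the same dynamics with $\beta=1/4$. Let $A$ have the two scores $0$ and $3$, and let $B$ have the two scores $1$ and $2$. Then $q_A=q_B=1/2$ and $s_A-s_B=1/2>\beta$. But $\delta=0$, so (G) would require a negative absolute gap. ∎

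### A.5 Proof of Theorem 3

Given the past, $\Delta$ has mean at least $1$ and variance at most $R^2/(4m)$. Chebyshev's inequality gives $\Pr(\Delta<1/2)\le R^2/m$.

From any score, $2M$ consecutive changes of at least $1/2$ lead to $M$. A union bound over the most recent $2M$ rounds shows that, after any round $t\ge2M$, a given individual is below $M$ with probability at most $\kappa$. It follows that $\mathbb E[M-\mu_g(T)]\le M\kappa$ for each group, which gives the first bound.

Let $u^*$ be the expected utility of one round at score $M$. It is nonnegative if $\mathrm{OPT}_T>0$, and monotonicity of $p$ gives $\mathrm{OPT}_T\le T\max\{u^*,0\}$. Throughout this setting we take $u^*>0$, since otherwise $\mathrm{OPT}_T=0$ and the PoF is undefined; the utility bound in Theorem 3 is asserted only in this case. A round that starts below $M$ loses at most $U^+-U^-$ relative to $u^*$. Hence
$$\mathbb EV_T\ge Tu^*-(U^+-U^-)(\kappa T+2M),$$
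which gives the second bound.

If $m\ge5R\log T$, then $\kappa\to0$. With probability at least $1-(|A|+|B|)\kappa$, everyone ends at $M$ and the realized gap is zero. For every $\alpha>0$, the first bound makes the policy $\alpha$-fair for large $T$. Since $\mathbb EV_T/(Tu^*)\to1$, we conclude that $\mathrm{PoF}_T\to0$. ∎
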